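\documentclass[11pt]{llncs}
\usepackage{amsfonts, amsmath}
\usepackage{enumerate}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{The Strategy of an Expert on a General Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An expert repeatedly predicts the endpoint of a random walk, and is paid by the logarithmic scoring rule for each change he makes to a Bayesian market's forecast. Ban, Azar and Mansour showed that in a Gaussian model he should always tell the truth, and asked which other models behave alike. We solve the game, to leading order in the horizon $T$, for general i.i.d.\ steps of finite variance, arbitrary public news about each step, and any order-independent running summary of the future steps as the expert's signal.

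The expert's optimal strategy is to mix Gaussian noise into his signal and impersonate a truthful expert of lower or equal quality. A convex program over the law of a single step gives his reward, and the accuracy of the market, in every equilibrium. It also gives a necessary and sufficient condition for truth to be asymptotically optimal. For a scalar signal there is a sharp threshold, beyond which the expert withholds a constant fraction of what he knows. Scoring by squared error removes this threshold.
\end{abstract}

\section{Introduction}

Many quantities that the public wants forecast are totals that accumulate in plain view. A season's rainfall, a team's points, a firm's annual sales and the change in a futures price are all sums of small increments, disclosed one at a time. An expert may know something about the increments still to come. If he is paid for improving the public forecast, and may speak as often as he likes, how much will the public learn from him, and what will it pay?

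Ban, Azar and Mansour \cite{BAM} answered this for a Gaussian random walk. An expert who knows a fraction $q$ of the remaining variance tells the truth in every period, and earns about $\frac12 q\log T$ over $T$ periods. They left open the characterization of the models for which similar results hold. Every walk of finite variance looks Gaussian from afar, so one might expect that over long horizons all of them qualify. We show that they do not, and determine what happens instead.

\subsection{The Walk and the Expert}

Time counts down to $0$, when the outcome $X_0$ is revealed. At time $t$ the public sees $X_t=X_0+Z_1+\dots+Z_t$, where the steps are i.i.d.\ with mean $0$ and variance $1$. In the basic case each step splits as $Z=A+B$ into uncorrelated parts of variances $q$ and $1-q$, and the expert knows $A_1+\dots+A_t$. The number $q$ is his {\em quality}. The model of \cite{BAM} is the case where $A$ and $B$ are independent and Gaussian.

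We drop these distributional assumptions, and allow two further freedoms. When a step is realized, the public receives news $G$, which includes $Z$ and may include more. The expert may know several totals, or a histogram, or a maximum, rather than a single sum.

\subsection{The Case for Holding Back}

When the market's variance is $(1-q)t$, the logarithmic rule pays about $1/(2(1-q)t)$ for each unit of variance removed. A truthful expert has already disclosed his total. All he can sell in the next period is the part of $A_t$ that the news failed to reveal, whose variance is $\E\Var(A|G)$. In the Gaussian model this is $q(1-q)$, so he earns $q/(2t)$ per period.

This quantity concerns a single step, and no central limit theorem applies to it. If the regression of $A$ on the news is not linear in $Z$, the market infers more by itself, and the truthful expert has less to sell. By keeping part of his signal secret he lowers the price of variance, but he may have more of it to sell in each period.

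\subsection{Summary of Results}

In the basic case the answer depends on one number besides $q$. Let $s$ be the sine of the angle between the random variables $\E[A|G]$ and $Z$, so that $s=0$ in the Gaussian model. Under mild regularity conditions we prove the following (Corollary \ref{scalar}).
\begin{itemize}
\item If $q\le 1-s$, telling the truth is asymptotically optimal.
\item If $q>1-s$, it is not. The expert should impersonate a truthful expert of quality $1-s$, and he earns
\[
\Bigl(\frac12\cdot\frac{1-s}{1+s}+o(1)\Bigr)\log T .
\]
\item In every equilibrium the market's mean squared error at time $t$ is close to $\max(1-q,s)\,t$, outside a set of times of vanishing logarithmic density.
\end{itemize}

Our main result, Theorem \ref{main}, covers the general model. The equilibrium reward is $(Q+o(1))\log T$, where
\begin{equation}\label{Qintro}
Q=\frac12\max_V\ \frac{\E[VZ]-\E\bigl[\E[V|G]^2\bigr]}{1-\E[VZ]} .
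\end{equation}
The maximum is over the centered functions $V$ of a step whose remaining total the expert knows, and which satisfy $\E V^2\le\E[VZ]$. We give explicit strategies for both sides. The expert's secures this reward against every market. The market's holds him to it, whatever distributions he announces. Theorem \ref{truth} characterizes the models in which truth is asymptotically optimal.

Truthfulness can fail badly even when the price is exactly a Gaussian random walk.

\begin{example}\label{updays}
Let $Z\sim N(0,1)$ and $G=Z$, and let the expert know in how many of the remaining periods the price will rise. His quality is $2/\pi$, and $s=\sqrt{1-2/\pi}$. If he is truthful, his first prediction gives the count away. The market then updates the count by itself, and he earns nothing more. By adding noise he earns about $0.124\log T$. The market's mean squared error is then about $0.60\,t$, while his own is about $0.36\,t$.
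\end{example}

\subsection{Related Literature}

Market scoring rules are due to Hanson \cite{Hanson}. The random-walk model originates in \cite{ABM}, where the expert may predict only once. The closest work to ours is \cite{BAM}. Its truthfulness result is exact at every horizon, while our results are asymptotic.

For static information, Chen et al.\ \cite{Chen} showed that conditionally independent signals support truthful play, and that independent signals can lead to bluffing. Gao, Zhang and Chen \cite{Gao} found equilibria with maximal delay. Chen and Waggoner \cite{CW} tied the two extremes, immediate and maximally delayed revelation, to informational substitutes and complements. Ban \cite{Ban} classified the truthful cases of the three-move ``Alice-Bob-Alice'' game with Gaussian signals. Between the extremes, Kong and Schoenebeck \cite{KS} and Anunrojwong et al.\ \cite{ACWX} gave algorithms for the three-move game with finitely many signals. Like these papers, we use the fact that the informed player maximizes his score by minimizing his opponent's. Ostrovsky \cite{Ostrovsky} gave conditions under which static information is aggregated in the limit. We know of no earlier solution of a long-horizon scoring-rule market in which disclosure stays partial.

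Randomizing to ration private information goes back to Aumann and Maschler \cite{AM}. Our expert's strategy resembles the ``dissimulation'' of Huddart, Hughes and Levine \cite{HHL}, whose insider adds Gaussian noise to trades that he must disclose. The logarithmic value of knowing a walk's endpoint was studied, without strategic interaction, by Pikovsky and Karatzas \cite{PK}.

Lemma \ref{regress} is a tool for which we claim no novelty. It applies Hoeffding's projection \cite{Hoeffding}, in the spirit of \cite{DKS,Johnson}. The market's rule uses Huber's location estimate \cite{Huber}.

\subsection{Paper Organization}

Section \ref{model} defines the game, and Section \ref{prelim} collects the tools. Section \ref{optimal} solves the game. Section \ref{square} treats squared-error scoring, and Section \ref{discussion} concludes.

\section{Model}\label{model}

\subsection{Market Information}

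Let $\xi_1,\xi_2,\dots$ be i.i.d.\ copies of a random element $\xi$ of a standard Borel space. The element $\xi_t$ describes everything that happens between times $t$ and $t-1$. For a function $U$ of $\xi$ we write $U_t=U(\xi_t)$, and if $U$ is numerical we write $S_t(U)=U_1+\dots+U_t$.

The {\em step} $Z=Z(\xi)$ has mean $0$ and variance $1$. The {\em news} $G=G(\xi)$ is any random element that determines $Z$. Time runs $T,T-1,\dots,0$. The initial value $X_T$ is a known constant, and $X_t=X_0+S_t(Z)$. This corresponds to the flat prior of \cite{BAM}. Between times $t$ and $t-1$ the public observes $G_t$.

\subsection{Expert Information and Quality}

At time $t$ the expert knows a {\em summary} $K_t=K_t(\xi_1,\dots,\xi_t)$ of the remaining periods, with values in a standard Borel space. We require two properties for every $t\ge1$:
\begin{itemize}
\item $K_t$ is symmetric in its arguments.
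\item $K_{t+1}$ is a measurable function of $K_t$ and $\xi_{t+1}$.
\end{itemize}
His information $\cE_t$ is generated by $K_t$, the elapsed periods $\xi_{t+1},\dots,\xi_T$, and an independent private random seed. Thus $\cE_t\subseteq\cE_{t-1}$. The law of $(\xi_1,\dots,\xi_t)$ given $\cE_t$ equals its law given $K_t$, and is exchangeable.

Let $L^2_0$ be the Hilbert space of centered square-integrable functions of $\xi$, with $\ip UV=\E[UV]$. The functions whose totals the expert knows form a closed subspace
\[
\cL=\{V\in L^2_0:\ S_t(V)\text{ is a.s.\ a function of }K_t\text{ for every }t\}.
\]
Let $P$ be the orthogonal projection on $\cL$, and define
\[
A=PZ,\qquad B=Z-A,\qquad q=\|A\|^2 .
\]
By Lemma \ref{regress} below, the expert's mean squared error is $(1-q+o(1))t$, so $q$ is his quality.

Throughout, we assume that $0<q<1$. To keep scores finite, we also assume that either $Z$ takes values in a translate of a lattice, or $Z$ has a conditional density given $K_1$ with differential entropy $h(Z|K_1)>-\infty$. Densities and entropies of the outcome refer to counting measure in the first case, and to Lebesgue measure in the second.

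A summary is {\em regular} if $K_t=S_t(Y)$ for a centered vector $Y=Y(\xi)\in\mathbb R^d$ with finite nonsingular covariance, which either takes values in a translate of a lattice or has a density of finite entropy. It is {\em scalar} if in addition $d=1$. The main theorem does not need regularity.

\subsection{Rewards and Equilibrium}

At each time $t=T,\dots,1$ the market posts a density $f_{t-}$ for the outcome, and the expert replaces it by a density $f_{t+}$. An expert strategy $\alpha$ is any choice of $\cE_t$-measurable densities $f_{t+}$. A market rule $\mu$ determines $f_{t-}$ from the earlier news and predictions. The expert's expected reward is
\[
W(\alpha,\mu)=\E\sum_{t=1}^T\log\frac{f_{t+}(X_0)}{f_{t-}(X_0)} .
\]
We set $W=-\infty$ if some $f_{t+}(X_0)$ vanishes with positive probability, or if the expectation is undefined. Given $\mu$, the expert can compute $f_{t-}$, and can keep silent by repeating it. The {\em truthful} strategy announces the density of $X_0$ given $\cE_t$.

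A pair $(\alpha,\mu)$ is an {\em $\varepsilon$-equilibrium} if
\[
W(\alpha',\mu)-\varepsilon\ \le\ W(\alpha,\mu)\ \le\ W(\alpha,\mu')+\varepsilon\qquad\text{for all }\alpha',\mu'.
\]
The first inequality bounds the expert's gain from deviating. The second says that the market is Bayesian up to a total Kullback-Leibler error of $\varepsilon$, because $W(\alpha,\cdot)$ is minimized by posting the posteriors induced by $\alpha$. For $\varepsilon=0$ this is the usual equilibrium between a strategic expert and a Bayesian market.

\section{Preliminaries}\label{prelim}

\subsection{Notation and Standard Facts}

We write $\bar U_t=S_t(U)/\sqrt t$ and $\Pi U=\E[U|G]$. The $L^2$ norm of any random variable is $\|\cdot\|$. For $U\in L^2_0$ the variables $\bar U_t^2$ are uniformly integrable, by the central limit theorem and convergence of their means.

We use the following facts from information theory (see \cite{PW}).
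\begin{itemize}
\item For bounded $F$, the Donsker-Varadhan inequality $D_{KL}(\pi\|\pi')\ge\E_\pi F-\log\E_{\pi'}e^F$ holds, as does Pinsker's inequality $(\E_\pi F-\E_{\pi'}F)^2\le2\|F\|_\infty^2D_{KL}(\pi\|\pi')$.
\item Mutual information is lower semicontinuous under convergence in distribution.
\item The Gaussian maximizes differential entropy for a given covariance. Adding an independent uniform variable on a lattice cell gives the corresponding bound for lattice variables.
\end{itemize}
The last fact bounds the total score available:
\begin{equation}\label{total}
I(X_0;\cE_1)=h(S_T(Z))-h(Z|K_1)\le\tfrac12\log T+O(1).
\end{equation}

\subsection{What a Summary Predicts}

Only the totals that the expert knows exactly help him to predict other totals.

\begin{lemma}\label{regress}
For every $U\in L^2_0$, $\ \bigl\|\E[\bar U_t|K_t]-\overline{(PU)}_t\bigr\|\to0$.
\end{lemma}

\begin{proof}
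Let $\cN$ be the set of $U$ with $\|\E[\bar U_t|K_t]\|\to0$. It is a closed subspace, since the maps $U\mapsto\E[\bar U_t|K_t]$ are linear contractions. It suffices to show that $\cN^\perp\subseteq\cL$, for then $U-PU\in\cN$ for all $U$.

Fix $n$ and $U$. The variable $F=\E[\bar U_n|K_n]$ is a centered symmetric function of $\xi_1,\dots,\xi_n$. Define $U'\in L_0^2$ by $U'(\xi_1)=\sqrt n\,\E[F|\xi_1]$. Let $F^{(t)}$ be the average of $F(\xi_I)$ over the $n$-subsets $I$ of $\{1,\dots,t\}$. Hoeffding's projection theorem for U-statistics \cite{Hoeffding} states that $\|\sqrt{t/n}\,F^{(t)}-\overline{U'}_t\|\to0$ as $t\to\infty$.

For each $I$, the summary $K_t$ is a function of $K_n(\xi_I)$ and $(\xi_i)_{i\notin I}$. Hence $n^{-1/2}\sum_{i\in I}U_i-F(\xi_I)$ has conditional mean zero given $K_t$. Averaging over $I$ gives
\[
\E[\bar U_t|K_t]=\E\bigl[\sqrt{t/n}\,F^{(t)}\,\big|\,K_t\bigr].
\]
Therefore $U-U'\in\cN$. If $U\perp\cN$, it follows that
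\[
\|\bar U_n\|^2=\|U\|^2=\ip{U'}U=\E[F\bar U_n]=\|F\|^2,
\]
so $\bar U_n=F$ almost surely. As $n$ was arbitrary, $U\in\cL$.
\qed
\end{proof}

\begin{lemma}\label{regular}
For a regular summary, $I(\xi_t;K_t)=O(1/t)$, and $\cL$ is spanned by the coordinates of $Y$.
\end{lemma}

\begin{proof}
The entropy $h_t$ of $K_t$ is $\frac d2\log t+O(1)$. The upper bound is the Gaussian one. For densities the lower bound is the entropy power inequality $h_t\ge h_1+\frac d2\log t$. For lattices it follows from $\max_x\Pr[K_t=x]=O(t^{-d/2})$, a consequence of the local limit theorem \cite[Section 7]{Spitzer}.

For $t\ge2$ we have $I(\xi_t;K_t)=I(\xi_1;K_t)=h_t-h_{t-1}$. This is nonincreasing in $t$ by data processing. Hence $t\,I(\xi_{2t};K_{2t})\le h_{2t}-h_t=O(1)$, which is the first claim.

Let $V$ be a vector of $k$ orthonormal elements of $\cL$. Then $h_{2t}-h_t=I(K_t;K_{2t})\ge I(\bar V_t;\bar V_{2t})$. By the central limit theorem and lower semicontinuity, the right side is at least $\frac k2\log2-o(1)$. Averaging over $t=1,2,4,\dots$ gives $k\le d$. The coordinates of $Y$ already span a $d$-dimensional subspace of $\cL$.
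\qed
\end{proof}

\subsection{The Expert's Rate and the Market's Rate}

Let
\[
\cV=\{V\in\cL:\ \|V\|^2\le\ip VZ\},\qquad p(V)=\ip VZ .
\]
The set $\cV$ is the ball in $\cL$ with center $A/2$ and radius $\sqrt q/2$. On it $0\le p(V)\le q$, and $p(V)=q$ only at $V=A$. Define
\[
r(V)=\frac{p(V)-\|\Pi V\|^2}{1-p(V)},\qquad g(V)=\frac{\|Z-\Pi V\|^2}{1-p(V)} .
\]
Since $\Pi Z=Z$, we have $r+g=1$. These will be the expert's and the market's shares of the total \eqref{total}. For $\phi\in L_0^2$ with $\Pi\phi=\phi$, put
\[
\ell(\phi,V)=\ip\phi{Z-V}-\tfrac12(1-p(V))\|\phi\|^2,\qquad \phi_V=\frac{Z-\Pi V}{1-p(V)} .
\]
Completing the square gives
\begin{equation}\label{square-id}
\ell(\phi,V)=\tfrac12g(V)-\tfrac12(1-p(V))\|\phi-\phi_V\|^2 .
\end{equation}

\begin{lemma}\label{convex}
The function $g$ is convex, and attains its minimum $g^*$ on $\cV$. A point $V$ is a minimizer if and only if it minimizes $\ell(\phi_V,\cdot)$ on $\cV$. All minimizers have the same value $p^*$ of $p(V)$.
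\end{lemma}

\begin{proof}
By \eqref{square-id}, on the half-space $p<1$ the function $g/2$ is a supremum of continuous affine functions. It is therefore convex and weakly lower semicontinuous, and it attains its minimum on the weakly compact ball $\cV$. It is also differentiable, so the affine minorant $\ell(\phi_V,\cdot)$, which touches it at $V$, is its tangent there. This proves the criterion.

If $V$ and $V'$ are both minimizers, then $\ell(\phi_V,V')\ge g^*/2=g(V')/2$, and \eqref{square-id} forces $\phi_V=\phi_{V'}$. Since $g(V)=(1-p(V))\|\phi_V\|^2$ and $\|\phi_V\|\ge\ip{\phi_V}Z=1$, we get $p(V)=p(V')$.
\qed
\end{proof}

We set $Q=\frac12(1-g^*)=\frac12\max_\cV r$, which is \eqref{Qintro}.

\subsection{The Score of a Small Bet}

At time $t$, let $c=t^{1/8}$ and $\psi(x)=\max(-c,\min(c,x))$. All our bounds come from multiplying a forecast by a factor close to $1$.

\begin{lemma}\label{bet}
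Fix a bounded $\phi\in L^2_0$ and $\eta\ge0$. For an $\cE_t$-measurable real variable $m$, put $y=\bar Z_t-m$ and
\[
k=\frac{\psi(y)}{\sqrt t}\Bigl(\phi_t-\frac{\eta\,\psi(m)}{\sqrt t}\Bigr).
\]
Then, uniformly in $m$, we have $|k|=O(t^{-3/8})$ and
\[
t\,\E\log(1+k)=\E\Bigl[\psi(y)\bigl(\bar\phi_t-\eta\psi(m)\bigr)-\tfrac12\|\phi\|^2\psi(y)^2\Bigr]+O(t^{-1/8}).
\]
\end{lemma}

\begin{proof}
The bound on $k$ is immediate, and gives $t\log(1+k)=tk-tk^2/2+O(t^{-1/8})$. Given $\cE_t$, the variables $\xi_1,\dots,\xi_t$ are exchangeable and $y$ is symmetric in them. Hence
\[
t\,\E k=\E\bigl[\psi(y)(\bar\phi_t-\eta\psi(m))\bigr],\qquad
t\,\E k^2=\E\Bigl[\psi(y)^2\,\frac1t\sum_{i\le t}\phi_i^2\Bigr]+O(t^{-1/8}).
\]
Replacing the last average by its mean $\|\phi\|^2$ costs $O(c^2/\sqrt t)$.
\qed
\end{proof}

\begin{lemma}\label{info}
Fix a bounded $\phi\in L^2_0$. There is a sequence $\delta_t\to0$ with the following property, for all large $t$. Let $\cH\subseteq\cE_t$ and $\cG\supseteq\cH$ be $\sigma$-fields, and put $y=\bar Z_t-\E[\bar Z_t|\cH]$. Then
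\[
t\,I(\bar Z_t;\phi_t|\cG)\ \ge\ \E[y\bar\phi_t]-\tfrac12\|\phi\|^2\|y\|^2-\sqrt t\,\bigl\|\E[\phi_t|\cG]\bigr\|\bigl(\|\E[y|\cG]\|+\delta_t\bigr)-\delta_t .
\]
\end{lemma}

\begin{proof}
Take $m=\E[\bar Z_t|\cH]$ and $\eta=0$ in Lemma \ref{bet}. The conditional information is the divergence of the true law from the law that makes $\bar Z_t$ and $\phi_t$ independent given $\cG$, with the same conditional marginals. Apply the Donsker-Varadhan inequality to $\log(1+k)$, and use $\log(1+x)\le x$. This gives
\[
I(\bar Z_t;\phi_t|\cG)\ \ge\ \E\log(1+k)-t^{-1/2}\,\E\bigl[\E[\psi(y)|\cG]\,\E[\phi_t|\cG]\bigr].
\]
Since $y^2\le2\bar Z_t^2+2\E[\bar Z_t^2|\cH]$, the variables $y^2$ are uniformly integrable over all $t$ and $\cH$. So $\|y-\psi(y)\|\to0$ uniformly in $\cH$. The claim follows from Lemma \ref{bet} and the Cauchy-Schwarz inequality.
\qed
\end{proof}

\section{The Optimal Prediction Strategy}\label{optimal}

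\subsection{Truthfulness and Impersonation}

We first bound from below what honesty earns. We then apply the bound to a fictitious expert whom the real one can imitate.

\begin{proposition}\label{honest}
If the summary is regular, the truthful strategy $\alpha$ satisfies
\[
\inf_\mu W(\alpha,\mu)\ge\bigl(\tfrac12r(A)-o(1)\bigr)\log T .
\]
\end{proposition}

\begin{proof}
Every truthful prediction has nonnegative expected reward. The market's forecast at time $t-1$ is measurable with respect to $\cG_t=\sigma(\cE_t,G_t)$. As the logarithmic rule is proper, the prediction at $t-1$ earns at least $I(X_0;\cE_{t-1}|\cG_t)$. This is at least $I(\bar Z_t;\phi_t|\cG_t)$ for every $\phi$.

Take $\phi$ bounded with $\Pi\phi=0$, and apply Lemma \ref{info} with $\cH=\cE_t$ and $\cG=\cG_t$. Pinsker's inequality and Lemma \ref{regular} give
\begin{equation}\label{est1}
\|\E[\phi_t|\cG_t]\|^2\le2\|\phi\|_\infty^2\,I(\xi_t;K_t|G_t)\le2\|\phi\|_\infty^2\,I(\xi_t;K_t)=O(1/t).
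\end{equation}
The second inequality holds because $G_t$ is a function of $\xi_t$. By Lemma \ref{regress}, $\|y-\bar B_t\|\to0$. Since $\cG_t\subseteq\cE_{t-1}$ and $PB=0$, the same lemma gives
\begin{equation}\label{est2}
\|\E[y|\cG_t]\|\le\|\E[\bar B_{t-1}|K_{t-1}]\|+\|B\|/\sqrt t+o(1)\to0 .
\end{equation}
Therefore
\[
\liminf_{t\to\infty}\ t\,I(X_0;\cE_{t-1}|\cG_t)\ \ge\ \ip B\phi-\tfrac12(1-q)\|\phi\|^2 .
\]
The information on the left does not depend on $T$. Bounded functions are dense in the kernel of $\Pi$, so the supremum of the right side is
\[
\frac{\|B-\Pi B\|^2}{2(1-q)}=\frac{\|A-\Pi A\|^2}{2(1-q)}=\frac{r(A)}2 .
\]
Summing over $t$ completes the proof.
\qed
\end{proof}

Now let the summary be arbitrary. Take $V\in\cV$ with $v=p(V)-\|V\|^2>0$. The {\em impersonation strategy} $\alpha_V$ is as follows. The expert privately draws independent $C_1,\dots,C_T\sim N(0,v)$, and puts $D_i=V_i+C_i$. At time $t$ he announces the density of $X_0$ given $X_t$ and $D_1+\dots+D_t$. He can do so because $V\in\cL$.

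\begin{proposition}\label{imitate}
$\inf_\mu W(\alpha_V,\mu)\ge\bigl(\frac12r(V)-o(1)\bigr)\log T$.
\end{proposition}

\begin{proof}
Consider the model with periods $(\xi_i,C_i)$, the same $Z$ and $G$, and summary $S_t(D)$. It has the same market rules, and its truthful strategy is $\alpha_V$. The summary is scalar, because $D$ has an independent Gaussian component. In the non-lattice case $h(Z|D)\ge h(Z|K_1)$, so the standing assumption on $Z$ holds.

The choice of $v$ gives $\|D\|^2=p(V)=\ip DZ$. So the projection of $Z$ on the span of $D$ is $D$ itself. By Lemma \ref{regular}, $D$ plays the role of $A$ in the new model, and the quality is $p(V)\in(0,1)$. Since $\Pi D=\Pi V$, we have $r(D)=r(V)$. Apply Proposition \ref{honest}.
\qed
\end{proof}

\subsection{The Market's Gain from a Known Strategy}

Fix an expert strategy. Let $\cH_t\subseteq\cE_t$ be the public history just after the prediction at $t$. Define
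\[
w_t=\frac1t\,\E\Var(X_0|\cH_t),\qquad I_t=I(X_0;G_t|\cH_t).
\]
Thus $t\,w_t$ is the mean squared error of a Bayesian market, and $I_t$ is what that market gains from the next item of news. The following proposition shows that no strategy can hold this gain asymptotically below the values $g(V)/(2t)$, $V\in\cV$.

\begin{proposition}\label{bayes}
\begin{enumerate}[(a)]
\item Uniformly in $\alpha$, $\ \inf_\mu W(\alpha,\mu)\le\frac12\log T-\sum_{t=2}^TI_t+O(1)$.
\item Take any sequence of triples $(t,T,\alpha)$ with $t\le T$ and $t\to\infty$. There are a point $V\in\cV$ and a subsequence along which
\[
w_t\to1-p(V),\qquad\liminf\ 2tI_t\ge g(V).
\]
If the strategies are truthful, then $V=A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let the market post its posteriors. By properness, each prediction earns at most the information about $X_0$ that it adds to the public history. By the chain rule, these amounts and $I_2,\dots,I_T$ sum to $I(X_0;\cH_1)$. Now use \eqref{total}.

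(b) Put $m=\E[\bar Z_t|\cH_t]$. The linear functional $U\mapsto\E[m\bar U_t]$ on $L^2_0$ has norm at most $\|m\|$. Represent it as $\ip{V^{(t)}}U$. Then
\[
\|V^{(t)}\|^2\le\|m\|^2=\ip{V^{(t)}}Z=1-w_t .
\]
Pass to a subsequence along which $V^{(t)}$ converges weakly to some $V$. Then $w_t\to1-\ip VZ$ and $\|V\|^2\le\ip VZ$. For $U\perp\cL$, Lemma \ref{regress} gives $\ip{V^{(t)}}U=\E[m\,\E[\bar U_t|K_t]]\to0$. Hence $V\in\cL$, and so $V\in\cV$. If the strategies are truthful, then $m=\E[\bar Z_t|K_t]$, and Lemma \ref{regress} gives $V=A$.

Let $\phi\in L^2_0$ be a bounded function of $G$. Apply Lemma \ref{info} with $\cH=\cG=\cH_t$. Here $\E[y|\cG]=0$, and by exchangeability $\sqrt t\,\|\E[\phi_t|\cG]\|=\|\E[\bar\phi_t|\cG]\|\le\|\phi\|$. So
\[
tI_t\ \ge\ \ip\phi{Z-V^{(t)}}-\tfrac12w_t\|\phi\|^2-o(1)\ \longrightarrow\ \ell(\phi,V).
\]
Let $\phi$ tend to $\phi_V$, and use \eqref{square-id}.
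\qed
\end{proof}

\subsection{A Market That Cannot Be Misled}

Proposition \ref{bayes} lets the market know the expert's strategy. An equilibrium needs more: a single rule that also withstands every deviation, including lies about the mean, the variance or the shape of the distribution.

\begin{proposition}\label{robust}
For every $\varepsilon>0$ there is a market rule $\mu$ such that
\[
\sup_\alpha W(\alpha,\mu)\le(Q+\varepsilon+o(1))\log T .
\]
\end{proposition}

The rule starts from the expert's latest density, and tilts it by a small bet on the news. The bet includes a correction for the drift that the expert's own prediction implies. Apart from truncation, the market's expected gain is then a convex quadratic in the announced location. We choose the parameters so that the minimum of this quadratic is large enough, and then check that truncation does no harm.

\begin{proof}
{\em Parameters.} Let $V^*$ minimize $g$. By Lemma \ref{convex}, $\min_\cV\ell(\phi_{V^*},\cdot)=g^*/2$. Choose a bounded $\phi=\Pi\phi\in L_0^2$ so close to $\phi_{V^*}$ that $\min_\cV\ell(\phi,\cdot)>g^*/2-\varepsilon$. Put $\lambda=\|\phi\|^2/2$ and $\zeta=P(\phi-\lambda Z)$. On the ball $\cV$ we have $\ell(\phi,V)=\ip\phi Z-\lambda-\ip\zeta V$, and
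\[
\max_{V\in\cV}\ip\zeta V=\frac{\ip\zeta A+\sqrt q\,\|\zeta\|}2=\inf_{\tau>0}\frac{\|\zeta+\tau A\|^2}{4\tau}.
\]
So we can fix $\tau>0$ with
\begin{equation}\label{tau}
\ip\phi Z-\lambda-\frac{\|\zeta+\tau A\|^2}{4\tau}\ \ge\ \frac{g^*}2-\varepsilon .
\end{equation}
Let $\eta=\lambda+\tau$.

{\em The rule.} The market opens with the prior density of $X_0$. After a prediction $f_{t+}$ it finds the smallest $m$ satisfying
\[
\int\psi\Bigl(\frac{X_t-x}{\sqrt t}-m\Bigr)f_{t+}(x)\,dx=0 .
\]
Such an $m$ exists, as the integral is continuous and nonincreasing in $m$, with limits $c$ and $-c$. On seeing $G_t$ the market posts $f_{(t-1)-}=(1+k_t)f_{t+}$, where
\[
k_t(x)=\frac1{\sqrt t}\,\psi\Bigl(\frac{X_t-x}{\sqrt t}-m\Bigr)\Bigl(\phi_t-\frac{\eta\,\psi(m)}{\sqrt t}\Bigr).
\]
For $t$ above a constant we have $|k_t|\le1/2$, so this is a probability density. For smaller $t$ we use $k_t=0$. Unless it is $-\infty$, the expert's total reward telescopes to
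\[
\log\frac{f_{1+}(X_0)}{f_{T-}(X_0)}-\sum_{t=2}^T\log(1+k_t(X_0)).
\]
By \eqref{total}, the first term has expectation at most $\frac12\log T+O(1)$. It therefore suffices to prove that, uniformly over $\cE_t$-measurable $m$,
\begin{equation}\label{goal}
t\,\E\log(1+k_t(X_0))\ge g^*/2-\varepsilon-o(1).
\end{equation}
By Lemma \ref{bet} the left side is $\E F+o(1)$, where
\[
F=u\bigl(\bar\phi_t-\eta\psi(m)\bigr)-\lambda u^2,\qquad u=\psi(\bar Z_t-m).
\]

{\em Removing the truncation.} For real $a$ define
\begin{align*}
F^\circ(a)&=(\bar Z_t-a)(\bar\phi_t-\eta a)-\lambda(\bar Z_t-a)^2\\
&=\bar Z_t\bar\phi_t-\lambda\bar Z_t^2-a\bar U_t+\tau a^2,\qquad\text{where }U=\phi+(\tau-\lambda)Z .
\end{align*}
Let $m'=m$ if $|m|\le c/2$, and $m'=0$ otherwise. We claim that $\E F\ge\E F^\circ(m')-o(1)$, uniformly in $m$. Put $J=|\bar Z_t|+|\bar\phi_t|$, and fix $\delta\in(0,1/4]$ with $\tau/16-(1+\eta)\delta\ge\delta^2$. There are three cases.
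\begin{itemize}
\item If $J\le\delta c$ and $|m|\le c/2$, nothing is truncated, and $F=F^\circ(m')$.
\item If $J\le\delta c$ and $|m|>c/2$, then $c/4\le|u|\le c$. Also $|u+\psi(m)|\le|\bar Z_t|$, because $\psi$ is odd and $1$-Lipschitz. Hence
\[
F=\tau u^2+u\bigl(\bar\phi_t-\eta(u+\psi(m))\bigr)\ge\frac{\tau c^2}{16}-(1+\eta)\delta c^2\ge\delta^2c^2\ge F^\circ(0)=F^\circ(m').
\]
\item If $J>\delta c$, then $|F|+|F^\circ(m')|$ is at most a constant times $J^2$. By uniform integrability, $\E[J^2\mathbf 1_{J>\delta c}]\to0$.
\end{itemize}
This proves the claim.

{\em The worst lie.} The variable $m'$ is bounded and $\cE_t$-measurable, so
\begin{align*}
\E F^\circ(m')&=\ip\phi Z-\lambda+\E\bigl[\tau m'^2-m'\,\E[\bar U_t|K_t]\bigr]\\
&\ge\ip\phi Z-\lambda-\frac{\|\E[\bar U_t|K_t]\|^2}{4\tau}.
\end{align*}
By Lemma \ref{regress}, the norm tends to $\|PU\|=\|\zeta+\tau A\|$. Now \eqref{tau} gives \eqref{goal}.
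\qed
\end{proof}

\subsection{Equilibrium Reward and Market Accuracy}

The two sides' guarantees match, which yields the main result.

\begin{theorem}\label{main}
\begin{enumerate}[(a)]
\item There are impersonation strategies $\alpha_T$ and market rules $\mu_T$ such that
\[
\inf_\mu W(\alpha_T,\mu)\ge(Q-o(1))\log T,\qquad\sup_\alpha W(\alpha,\mu_T)\le(Q+o(1))\log T .
\]
In particular, $(\alpha_T,\mu_T)$ is an $o(\log T)$-equilibrium.
\item Along every sequence of $o(\log T)$-equilibria, the expert's reward is $(Q+o(1))\log T$, and
\[
\frac1{\log T}\sum_{t=1}^T\frac1t\,\Bigl|\frac{\E\Var(X_0|\cH_t)}t-(1-p^*)\Bigr|\ \longrightarrow\ 0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The points $V$ with $p(V)>\|V\|^2$ are dense in $\cV$, and $r$ is continuous. Apply Propositions \ref{imitate} and \ref{robust}, letting $r(V)\to2Q$ and $\varepsilon\to0$ sufficiently slowly with $T$.

(b) Comparing an equilibrium $(\alpha,\mu)$ with the deviations $\alpha_T$ and $\mu_T$ gives the reward. It also follows that $\inf_{\mu'}W(\alpha,\mu')\ge(Q-o(1))\log T$. By Proposition \ref{bayes}(a),
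\begin{equation}\label{sumI}
\sum_{t=2}^TI_t\le\bigl(\tfrac12g^*+o(1)\bigr)\log T .
\end{equation}

Proposition \ref{bayes}(b) has two consequences, both uniform in the horizon and the strategy. First, $2tI_t\ge g^*-o(1)$ as $t\to\infty$. Second, for each $\delta>0$ there is $\varepsilon>0$ such that, for all large $t$,
\[
|w_t-(1-p^*)|\ge\delta\quad\Longrightarrow\quad2tI_t\ge g^*+\varepsilon .
\]
Indeed, a sequence of counterexamples would yield $V\in\cV$ with $g(V)\le g^*$ and $p(V)\ne p^*$, contrary to Lemma \ref{convex}.

Together with \eqref{sumI}, these show that the sum of $1/t$ over the times with $|w_t-(1-p^*)|\ge\delta$ is $o(\log T)$. As $0\le w_t\le1$ and $\delta$ is arbitrary, the claim follows.
\qed
\end{proof}

So the public gets the benefit of an expert of quality $p^*$, rather than $q$. By part (a), the ability to commit to a strategy would not change the leading term of the expert's reward.

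\subsection{When Truth Is Optimal}

Call truth {\em asymptotically optimal} if the truthful strategy $\alpha$ satisfies $\inf_\mu W(\alpha,\mu)\ge(Q-o(1))\log T$. By Theorem \ref{main}, this holds exactly when it belongs to a sequence of $o(\log T)$-equilibria. Measure the nonlinearity of the market's inference by
\[
\nu=\|\Pi A-qZ\|^2=\|\Pi A\|^2-q^2\ \in\ [0,\,q(1-q)].
\]
Then $r(A)=q-\nu/(1-q)$ and $\|\Pi B\|^2=(1-q)^2+\nu$.

\begin{theorem}\label{truth}
For any summary, $p^*=q$ if and only if both of the following hold.
\begin{enumerate}[(i)]
\item Every $V\in\cL$ that is uncorrelated with $Z$ is uncorrelated with $\E[A|G]$.
\item $\nu\le q(1-q)^2/(2-q)$.
\end{enumerate}
If either condition fails, truth is not asymptotically optimal. For a regular summary, the truthful strategy satisfies
\[
\inf_\mu W(\alpha,\mu)=\frac12\Bigl(q-\frac\nu{1-q}+o(1)\Bigr)\log T,
\]
and it is asymptotically optimal if and only if (i) and (ii) hold.
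\end{theorem}

\begin{proof}
By Proposition \ref{bayes}, the truthful strategy secures at most $(\frac12r(A)+o(1))\log T$. For a regular summary, Proposition \ref{honest} gives the matching lower bound. Also, $p^*=q$ exactly when $A$ minimizes $g$, that is, when $r(A)=2Q$. It remains to show that this is equivalent to (i) and (ii).

Let $\phi=\phi_A=\Pi B/(1-q)$ and $\lambda=\|\phi\|^2/2$. By Lemma \ref{convex}, $A$ minimizes $g$ if and only if it maximizes $\ip{P\phi-\lambda A}V$ over the ball $\cV$. The outward normal of the ball at $A$ has direction $A$. So the condition is that $P\phi-\lambda A$ be a nonnegative multiple of $A$.

Since $(1-q)P\phi=A-P\Pi A$, it is a multiple of $A$ exactly when $P\Pi A$ is. This is (i), because $\ip VZ=\ip VA$ on $\cL$. The multiple is nonnegative exactly when $\ip\phi A\ge\lambda q$, that is,
\[
\frac{q(1-q)-\nu}{1-q}\ \ge\ q\,\frac{(1-q)^2+\nu}{2(1-q)^2}.
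\]
This rearranges to (ii).
\qed
\end{proof}

Condition (i) is automatic for a scalar summary, and then the program has a closed-form solution. The number $s$ of the Introduction is $s=\sqrt{\nu/(q^2+\nu)}$, and (ii) is equivalent to $q\le1-s$.

\begin{corollary}\label{scalar}
For a scalar summary, $p^*=\min(q,1-s)$ and
\[
2Q=\begin{cases}q-\dfrac\nu{1-q}&\text{if }q\le1-s,\\[2ex]\dfrac{1-s}{1+s}&\text{if }q>1-s.\end{cases}
\]
In the first case truth is asymptotically optimal. In the second it is not, and $\alpha_V$ with $V=\frac{1-s}qA$ secures $(Q-o(1))\log T$.
\end{corollary}

\begin{proof}
By Lemma \ref{regular}, $\cV=\{(p/q)A:0\le p\le q\}$. We have $\|\Pi A\|^2=q^2/(1-s^2)$. With $w=1-p$, this gives
\begin{equation}\label{line}
g\Bigl(\frac pqA\Bigr)=\frac{w+s^2/w-2s^2}{1-s^2}.
\end{equation}
On $[1-q,1]$ the minimum is at $w=\max(1-q,s)$. At $w=s$ the value is $2s/(1+s)$. Apply Theorem \ref{truth} and Proposition \ref{imitate}.
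\qed
\end{proof}

\begin{corollary}\label{bounds}
For any summary, $q/8\le Q\le q/2$. The Gaussian value $q/2$ is attained if and only if $\E[A|G]=qZ$.
\end{corollary}

\begin{proof}
Since $\|\Pi V\|\ge\ip{\Pi V}Z=p(V)$, we have $r(V)\le p(V)\le q$. Equality holds throughout exactly when $V=A$ and $\nu=0$. For the lower bound take $V=(p/q)A$ with $p=1-\sqrt{1-q}$. Then
\[
r(V)\ge\frac{p-p^2/q}{1-p}=\frac q{(1+\sqrt{1-q})^2}\ge\frac q4 .
\]
\qed
\end{proof}

\begin{example}
Keep the model of \cite{BAM}, with $G=Z$ and with $B\sim N(0,1-q)$ independent of $A$. Let $A$ have any lattice law, or any density of finite entropy. If $f$ is the density of $Z$, then $\Pi B=-(1-q)f'(Z)/f(Z)$. So truth is asymptotically optimal exactly when the Fisher information of a step satisfies
\[
\int\frac{f'^2}f\ \le\ \frac2{2-q}.
\]
The Gaussian step has Fisher information $1$, and lies strictly inside this region.

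For a case outside it, take $q=0.9$, and let $A=\pm\sqrt q$ with equal probabilities. Guessing $A$ from the sign of $Z$ shows that $\E\Var(A|Z)\le4q\Pr[N(0,1)>3]<0.005$. Hence $r(A)<0.05$, while the proof of Corollary \ref{bounds} gives $2Q>0.5$. The truthful expert forgoes more than nine tenths of his reward.
\end{example}

\section{Scoring by Squared Error}\label{square}

The threshold (ii) comes from the logarithmic rule. Suppose instead that forecasts are square-integrable real variables $x_{t-},x_{t+}$, and that a prediction earns $(X_0-x_{t-})^2-(X_0-x_{t+})^2$. The truthful prediction is now $\E[X_0|\cE_t]$.

\begin{proposition}\label{brier}
Let the summary be regular and satisfy (i), as every scalar summary does. Under squared-error scoring, the truthful strategy earns at least $(1-\|\Pi B\|^2-o(1))T$ against every market rule. There are market rules that hold every strategy to $(1-\|\Pi B\|^2+o(1))T$.
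\end{proposition}

\begin{proof}
The first truthful prediction earns at least $qT$. Use the notation of Proposition \ref{honest}, with $\phi$ bounded and $\Pi\phi=0$. The prediction at $t-1$ earns at least
\[
t\,\bigl\|\E[y|\cE_{t-1}]-\E[y|\cG_t]\bigr\|^2\ \ge\ 2\sqrt t\,\E\bigl[(y-\E[y|\cG_t])\phi_t\bigr]-\|\phi\|^2 .
\]
By exchangeability, \eqref{est1} and \eqref{est2}, the right side tends to $2\ip B\phi-\|\phi\|^2$. The supremum of this over $\phi$ is $1-q-\|\Pi B\|^2$. Summing over $t$ gives the first claim.

For the second claim, put $\phi=\Pi B$. By (i), $P\phi=aA$ for some real $a$, and $aq=q-\|\Pi A\|^2\ge0$. Fix $\eta>a$. The market opens at $X_T$. After a prediction $x_{t+}=X_t-\sqrt t\,m$, it posts $x_{t+}-\phi_t+\eta m/\sqrt t$. By exchangeability, this reduces the expected squared error by
\[
2\E\bigl[(\bar Z_t-m)(\bar\phi_t-\eta m)\bigr]-\|\phi\|^2+\frac{2\eta\,\E[m\bar\phi_t]-\eta^2\|m\|^2}t .
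\]
By Lemma \ref{regress}, the reduction is at least
\[
2\ip\phi Z-\|\phi\|^2-2\bigl((a+\eta)\sqrt q+o(1)\bigr)\|m\|+(2\eta-o(1))\|m\|^2,
\]
with error terms independent of $m$. Minimizing over $\|m\|$ gives $2\ip\phi Z-\|\phi\|^2-q(a+\eta)^2/(2\eta)-o(1)$. As $\eta\downarrow a$, the main term tends to $2\ip\phi{Z-A}-\|\phi\|^2=\|\Pi B\|^2$. The expert's and the market's reductions sum to at most $T$. Letting $\eta\downarrow a$ slowly with $T$ proves the claim.
\qed
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Conclusions}

The logarithmic growth of the reward found in \cite{BAM} holds throughout our model, with a constant within a factor $4$ of the Gaussian one. Truthfulness does not hold throughout. It depends on what the market can infer from a single period, and no length of horizon erases this dependence. When truthfulness fails, the expert's best conduct is still simple: he reports honestly on a deliberately degraded signal. His predictions are then calibrated, so a calibration test will not expose him.

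Our results identify leading terms. We do not prove that exact equilibria exist, although Theorem \ref{main}(b) applies to any that do. Nor do we claim that truth is exactly optimal at a finite horizon when (i) and (ii) hold.

\subsection{Between Substitutes and Complements}

Ban, Azar and Mansour guessed that the substitutes criterion of \cite{CW} extends to dynamic information. Theorem \ref{truth} confirms an asymptotic form of this guess. Conditions (i) and (ii) say that $g(A)\le g(V)$ for all $V\in\cV$, so that news is worth least when the expert has disclosed everything. The opposite extreme never occurs, since $p^*\ge2Q\ge q/4$. Every model that violates (i) or (ii) therefore has equilibria that lie strictly between full disclosure and silence.

\subsection{Heavy Tails and Several Experts}

Our proofs use finite variance throughout, and we do not know the analogue of \eqref{Qintro} for stable walks. They also use the zero-sum relation between one expert and the market. With several experts this structure is lost. It remains open whether competition makes them release what a single expert would withhold.

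\end{document}
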